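# Higher-Order Residual Probing for Tensor Compression: Communication Proportional to Output Size Plus Processor Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that computes a Tucker decomposition of a tensor stored by blocks on a grid of $P$ processors and delivers it to one root process. Let $D$ be the number of parameters of the decomposition. For a tensor of fixed order $d$ and norm at most 1, and for fixed $\varepsilon>0$, the root-mean-square error is at most $1+\varepsilon$ times the HOSVD error bound, plus $\delta$. The expected total communication is $O((P+D)\log(1/\delta))$ bits. The algorithm uses shared random numbers and polynomially many exact arithmetic operations. For $P\le D$ and small $\delta$, its communication is optimal up to a constant. In the equidimensional case, with rank between 2 and the block side and at high accuracy, every deterministic algorithm then needs $\Omega(P^{1-1/d})$ times more.

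We extend the upper bound to arbitrary distributions of the entries and to other tensor formats, without a guarantee on running time. We also show that the number of words sent by each processor can be made independent of the tensor dimensions, if the factors stay where they are computed and one accepts a constant factor in the error and a logarithmic factor in the ranks.

## 1 Introduction

Large simulations produce multi-dimensional arrays, or *tensors*, that are spread over thousands of processors from the moment they are created. Before such a tensor can be stored or analyzed it usually has to be compressed. A standard choice is the *Tucker decomposition*, which replaces the $n^d$ entries of an $n\times\cdots\times n$ tensor by $D=k^d+dnk$ parameters. The *higher-order singular value decomposition (HOSVD)* [6] computes one with nearly optimal error.

On a parallel machine a main cost of this computation is communication. Austin, Ballard and Kolda [2] parallelize HOSVD for a tensor distributed by blocks, and Minster, Li and Ballard [13] accelerate it by randomization. Frenkiel, Grigori and Beaupère [8], whose work is our starting point, replace the SVD by QR with tournament pivoting. They show that one block distribution serves every mode through *partitioned unfolding*. They report a speedup of 11 between 8 and 512 processors and attribute the shortfall to communication.

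All these algorithms form the core by multiplying each block by the matching rows of the factor matrices. On a cubical grid this brings about $nk/P^{1/d}$ numbers to each processor, or $P^{1-1/d}nk$ in total. Al Daas, Ballard, Grigori, Kumar and Rouse [1] prove communication lower bounds for such products. Their bounds concern one way of compressing a tensor. We ask how much communication the compression itself requires.

More is known for matrices. Kannan, Vempala and Woodruff [10] and Boutsidis, Woodruff and Zhong [4] show that about $Pnk$ words are necessary and sufficient if every processor must learn a factor. Song, Woodruff and Zhong [16] give a similar upper bound for low-rank tensor approximation. The closest result to ours is due to Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [9]. For a matrix with $L$-bit entries, they deliver one factor of a $(1+\varepsilon)$-optimal approximation to a coordinator with $(n+P)kL$ bits, up to logarithmic factors and for fixed $\varepsilon$. Their method assumes that each row is stored on a single processor. No block distribution with $P>1$ keeps the fibers of all modes of a tensor whole in this way.

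We propose an algorithm called *Higher-Order Residual Probing (HO-RP)*. It departs from the parallel algorithms above in two ways. First, the processors never receive the factor matrices. Only the root knows the current approximation, and it measures the residual through messages of a constant number of bits, which we call *probes*. Second, the root asks each processor for information in proportion to that processor's share of the residual.

For $\|\mathcal A\|_F\le1$, HO-RP returns a tensor $\widetilde{\mathcal A}$ with the prescribed ranks such that

$$
\big(\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|_F^2\big)^{1/2}\le(1+\varepsilon)\sqrt d\,\|\mathcal A-\mathcal A_{\rm best}\|_F+\delta, \tag{1}
$$

and the expected number of bits sent by all parties is

$$
O_{d,\varepsilon}\big((P+D)\log(1/\delta)\big). \tag{2}
$$

There are no hidden logarithms, and there is no assumption of incoherence or of a spectral gap. For small $\delta$, even a single processor holding the whole tensor needs $\Omega_d(D\log(1/\delta))$ bits to report the result. Thus, when $P\le D$, distributing the tensor costs only a constant factor in communication. To our knowledge, (2) is new even for matrices on a two-dimensional grid.

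Several ingredients are known. Sampling columns according to a residual is due to Deshpande, Rademacher, Vempala and Wang [7]. Our probes use the modulo quantizer of Wyner–Ziv coding (see [12]). Estimating from nonlinear measurements and then projecting onto a model follows [14], and refining an estimate with few bits per step appears in [3, 9]. Our contribution is a way to locate and sample a residual that no party knows, using a constant expected number of bits per processor and per step. At that cost a constant fraction of the processors may be misjudged in each step, and we show that neither the error nor the cost suffers from this.

Section 2 gives the background and the communication model. Section 3 develops residual probing. Section 4 describes HO-RP and proves (1) and (2). Section 5 proves the lower bounds, including much larger ones for algorithms without randomness or without feedback. Section 6 treats other distributions and formats, and gives a variant that bounds the communication of each processor.

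## 2 Background

### 2.1 Tucker Decomposition of a Tensor

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge2$ and $N=\prod_i n_i$. We fix ranks with $1\le k_i\le n_i$ and $k_i\le\prod_{l\ne i}k_l$, as holds for the multilinear rank of every nonzero tensor. Let $\mathcal T_k$ be the set of tensors whose $i$-mode unfolding has rank at most $k_i$ for each $i$. These are the tensors

$$
\mathcal X=\mathcal C\times_1U_1\times_2\cdots\times_dU_d,
$$

where $\mathcal C\in\mathbb R^{k_1\times\cdots\times k_d}$ and $U_i\in\mathbb R^{n_i\times k_i}$ has orthonormal columns. The size of the decomposition is

$$
D=\prod_i k_i+\sum_i n_ik_i .
$$

We write $\mathcal A_{\rm best}$ for a nearest point to $\mathcal A$ in $\mathcal T_k$. With $A_i$ the $i$-mode unfolding, we set

$$
\tau_i(\mathcal A)^2=\sum_{j>k_i}\sigma_j^2(A_i),\qquad \tau(\mathcal A)^2=\sum_i\tau_i(\mathcal A)^2 .
$$

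Each $\tau_i$ is a distance to a set, so $\tau$ is $\sqrt d$-Lipschitz. We use the following standard result [6].

**Theorem 2.1.** *(HOSVD) The truncated HOSVD of $\mathcal A$ has error at most $\tau(\mathcal A)$, and $\tau(\mathcal A)\le\sqrt d\,\|\mathcal A-\mathcal X\|_F$ for every $\mathcal X\in\mathcal T_k$.*

We also use the inequality behind it. For orthogonal projectors $\Pi_i$,

$$
\|\mathcal A-\mathcal A\times_1\Pi_1\cdots\times_d\Pi_d\|_F^2\le\sum_i\|(I-\Pi_i)A_i\|_F^2 . \tag{3}
$$

### 2.2 Block Distribution and Communication Model

The processors form a $P_1\times\cdots\times P_d$ grid. Processor $p$ holds a block $\mathcal A^{(p)}$ of size $b_1\times\cdots\times b_d$, where $b_i=n_i/P_i$. An *$i$-line* is a set of $P_i$ processors that agree in all grid coordinates except the $i$th.

By Theorem 3.1 of [8], after a column permutation $A_i$ is a block matrix whose blocks are the unfoldings of the $\mathcal A^{(p)}$. It has one block column for each $i$-line. We always use this ordering. If the rows of a matrix $V$ are indexed like the columns of $A_i$, then $V_\ell$ denotes the rows that belong to the line $\ell$.

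An additional process, the *root*, holds no data and must produce the output. All parties share random numbers and compute in exact real arithmetic, but they communicate in bits. The *transcript* of a party is the sequence of bits it has sent and received. Its next action (send to a given party, receive from a given party, or stop) is determined by its transcript and the shared random numbers, so silence carries no information. The *volume* is the total number of bits sent.

HO-RP uses only messages to and from the root. The lower bounds for general and for deterministic algorithms also allow messages between processors. We assume that a bound on the norm is known, and we scale so that $\|\mathcal A\|_F\le1$.

### 2.3 Gaussian Vectors

For a random variable $\xi$ we write $\|\xi\|_{L^2}=(\mathbb E\xi^2)^{1/2}$. Gaussian vectors and matrices have independent standard normal entries.

A *test tensor* is an outer product $\mathcal G=g_1\circ\cdots\circ g_d$ of independent Gaussian vectors. It has identity covariance. Applying $\mathbb E\|Bg\|^4\le3\|B\|_F^4$ once per mode gives

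$$
\mathbb E\langle\mathcal E,\mathcal G\rangle^4\le3^d\|\mathcal E\|_F^4 . \tag{4}
$$

For an $a\times b$ Gaussian matrix $\Gamma$ with $a\le b$, we have (see [5])

$$
\mathbb E\|\Gamma\|_2^2\le(\sqrt a+\sqrt b)^2+1,\qquad 
\Pr\Big(\max_j|\sigma_j(\Gamma)-\sqrt b|>\sqrt a+x\Big)\le2e^{-x^2/2}. \tag{5}
$$

## 3 Residual Probing

Suppose that the root holds an approximation $\mathcal X$. Let

$$
\mathcal E=\mathcal A-\mathcal X,\qquad e_p=\|\mathcal E^{(p)}\|_F,\qquad e=\|\mathcal E\|_F .
$$

No party knows any block of $\mathcal E$. In this section we show how the root can measure it. The results hold for blocks of any sizes and for any order $d\ge1$. Given $\gamma\in(0,1)$, we set

$$
\theta=\frac{3^{-d}}{16},\qquad c=\frac{23}{\theta},\qquad M=\Big\lceil\sqrt{3^d/\gamma}\Big\rceil,\qquad r=\big\lceil\theta^{-2}\ln(2/\gamma)\big\rceil . \tag{6}
$$

It will be important that $c$ does not depend on $\gamma$.

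A *probe* of processor $p$ at scale $\Delta>0$ uses a shared test tensor $\mathcal G$ and an independent shared number $u$, uniform in $[0,1)$. It has two steps.

**Step 1 (processor)** Send $\lfloor\langle\mathcal A^{(p)},\mathcal G\rangle/\Delta+u\rfloor$ modulo $2M+1$.

**Step 2 (root)** Subtract $\lfloor\langle\mathcal X^{(p)},\mathcal G\rangle/\Delta+u\rfloor$, take the representative modulo $2M+1$ in $\{-M,\dots,M\}$, and multiply it by $\Delta$.

The result is the *reading* $\omega$. It satisfies $|\omega|\le M\Delta$ and costs $\lceil\log_2(2M+1)\rceil$ bits, however small $\Delta$ is.

### 3.1 Residual Probing Example

Take $M=2$, $\Delta=0.001$ and $u=0.5$. Suppose that the processor's inner product is $0.73128$ and the root's is $0.72961$. The processor sends $731\bmod5=1$. The root subtracts $730$, reduces modulo 5, and reads $\omega=0.001$. Other values of $u$ give $0.001$ or $0.002$, and the mean reading is the true difference $0.00167$.

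If the root's inner product were $0.72628$, the reading would be zero although the difference is $5\Delta$. A scale that is too small therefore biases the readings, while one that is too large makes them noisy.

### 3.2 Probed Residual vs True Residual

We call $\overline{\mathcal E}^{(p)}=\mathbb E[\omega\mathcal G]$ the *probed residual* of processor $p$ at scale $\Delta$.

**Lemma 3.1.** *For a probe at scale $\Delta$:*

*(a) $\|\overline{\mathcal E}^{(p)}-\mathcal E^{(p)}\|_F^2\le9e_p^2\min\{1,\gamma e_p^2/\Delta^2\}$;*

*(b) $\Pr(\omega\ne0)\le e_p/\Delta$;*

*(c) if $\Delta\le e_p$, then $\Pr(\omega\neq0)\ge2\theta$.*

*Proof.* Let $w=\langle\mathcal E^{(p)},\mathcal G\rangle$, and let $w'$ be $\Delta$ times the difference of the two integer parts before any reduction. Then $|w'-w|<\Delta$ and $\mathbb E_uw'=w$.

(a) If $|w|\le M\Delta$, then $\omega=w'$. Otherwise $|\omega-w'|\le M\Delta+|w|+\Delta\le3|w|$. By (4) and (6),

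$$
\mathbb E(\omega-w')^2\le9\,\mathbb E\big[w^2\mathbf 1_{|w|>M\Delta}\big]\le9\min\{e_p^2,\ \gamma e_p^4/\Delta^2\}.
$$

Since $\mathbb E[w'\mathcal G]=\mathcal E^{(p)}$, every unit tensor $\mathcal V$ satisfies

$$
\langle\overline{\mathcal E}^{(p)}-\mathcal E^{(p)},\mathcal V\rangle=\mathbb E[(\omega-w')\langle\mathcal G,\mathcal V\rangle]\le\|\omega-w'\|_{L^2}.
$$

(b) The number $w'$ is zero or has the sign of $w$, so $\mathbb E|w'|=\mathbb E|w|\le e_p$. If $\omega\ne0$, then $|w'|\ge\Delta$. Markov's inequality gives the claim.

(c) Put $x=w/\Delta$. If $x$ is not an integer, then as $u$ varies, $w'/\Delta$ takes two consecutive integer values, each with probability at least $\operatorname{dist}(x,\mathbb Z)$. At most one of them is divisible by $2M+1$. Thus

$$
\Pr\nolimits_u(\omega\ne0)\ge\operatorname{dist}(x,\mathbb Z)\ge\sin^2(\pi x)/\pi .
$$

Given $g_2,\dots,g_d$, the variable $w$ is centered normal with some variance $\sigma^2$. We have $\mathbb E\sigma^2=e_p^2$, and $\mathbb E\sigma^4\le3^{d-1}e_p^4$ by (4). By the Paley–Zygmund inequality, $\sigma\ge e_p/2$ with probability at least $\frac9{16}3^{1-d}\ge3^{-d}$. In that case $\sigma\ge\Delta/2$, and

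$$
\frac1\pi\,\mathbb E_{g_1}\sin^2(\pi x)=\frac{1-\exp(-2\pi^2\sigma^2/\Delta^2)}{2\pi}\ge\frac18 .
$$

Hence $\Pr(\omega\ne0)\ge3^{-d}/8=2\theta$. □

### 3.3 Choosing the Scales

Parts (b) and (c) allow the root to find a suitable scale for each processor by doubling.

---

**Algorithm 1** Scale search

**Input:** A number $R>0$ known to all parties

**Output:** A scale $\Delta_p$ for each processor, and $\Lambda=(\sum_p\Delta_p^2)^{1/2}$

For each processor $p$ in parallel, and for $j=0,1,2,\dots$:

1. Make $r(j+1)$ independent probes at scale $2^jR/\sqrt P$.
2. If at most a fraction $\theta$ of the readings are nonzero, set $\Delta_p=2^jR/\sqrt P$ and stop.

---

From now on $\overline{\mathcal E}$ is the tensor whose blocks are the probed residuals at the scales $\Delta_p$, and $\beta=\|\overline{\mathcal E}-\mathcal E\|_F$.

**Theorem 3.2.** *(Residual probing) Algorithm 1 makes at most $2rP\Lambda/R$ probes, and $\Lambda\ge R$. Moreover,*

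$$
\|\Lambda\|_{L^2}\le c(e+R),\qquad \mathbb E\beta^2\le18\gamma e^2,\qquad \Pr(\Lambda<e/2)\le2\gamma .
$$

*Proof.* Clearly $\Lambda\ge R$. A search that stops at $j$ makes $r(j+1)(j+2)/2\le2r2^j=2r\Delta_p\sqrt P/R$ probes. Summing over $p$ and using Cauchy–Schwarz gives the count.

Let $\Delta_*$ be the first scale in the sequence that is at least $8e_p/\theta$. Then $\Delta_*\le\max\{R/\sqrt P,16e_p/\theta\}$. By Lemma 3.1(b) and Markov's inequality, the search continues past any scale $\Delta\ge\Delta_*$ with conditional probability at most $e_p/(\theta\Delta)\le1/8$. Therefore

$$
\mathbb E\Delta_p^2\le\Delta_*^2\sum_{h\ge0}4^h8^{-h}=2\Delta_*^2\le c^2(e_p^2+R^2/P).
$$

Summing over $p$ bounds $\|\Lambda\|_{L^2}$.

By Lemma 3.1(c) and Hoeffding's inequality,

$$
\Pr(\Delta_p<e_p)\le\sum_{j\ge0}\exp(-2\theta^2r(j+1))\le\gamma .
$$

Hence $\mu=\sum_{p:\Delta_p<e_p}e_p^2$ has mean at most $\gamma e^2$. Lemma 3.1(a) gives $\beta^2\le9\mu+9\gamma e^2$, which bounds $\mathbb E\beta^2$. Finally $\Lambda^2\ge e^2-\mu$, so $\Lambda<e/2$ requires $\mu>3e^2/4$. This has probability at most $4\gamma/3$. □

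## 4 Algorithm HO-RP: Low-Rank Approximation of a Tensor with Residual Probing

HO-RP improves $\mathcal X$ in sweeps. Each sweep finds the scales, enlarges the factor matrices, estimates a core in the enlarged bases, and truncates. Given $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, we use (6) and set

$$
\kappa=\frac{\varepsilon}{8c},\qquad\gamma=\frac{\kappa^2}{32d},\qquad t_i=\Big\lceil\frac{5M^2}{\gamma}\Big\rceil k_i,\qquad m=\Big\lceil\frac{M^2}{\gamma}\Big\rceil\prod_i(k_i+t_i). \tag{7}
$$

Once the scales are known, the root takes two kinds of samples, always with fresh random numbers.

**Fiber sample in mode $i$** Draw an $i$-line $\ell$ with probability $q_\ell=\sum_{p\in\ell}\Delta_p^2/\Lambda^2$. Draw Gaussian vectors $g_l$, $l\ne i$, common to the whole line. Probe each $p\in\ell$ exactly $b_i$ times at scale $\Delta_p$, using these common vectors and independent vectors $g_i^{(p,s)}$ in mode $i$. From the readings form

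$$
y_p=\frac1{b_i}\sum_{s=1}^{b_i}\omega_{p,s}\,g_i^{(p,s)},
$$

and stack the $y_p$ into a vector $y\in\mathbb R^{n_i}$. A fiber sample costs $n_i$ probes.

**Core sample** Probe each processor $m_p=\lceil m\Delta_p^2/\Lambda^2\rceil$ times independently at scale $\Delta_p$. With the test tensors extended by zero outside their blocks, define

$$
\widehat{\mathcal E}=\sum_p\frac1{m_p}\sum_{s=1}^{m_p}\omega_{p,s}\,\mathcal G_{p,s}. \tag{8}
$$

A core sample costs at most $m+P$ probes. The root keeps (8) as a sum of rank-one terms.

---

**Algorithm 2** HO-RP: Low-rank approximation of a tensor

**Input:** A block-distributed tensor $\mathcal A$ with $\|\mathcal A\|_F\le1$, ranks $k_i$, and $\varepsilon,\delta$

**Output:** A Tucker decomposition of $\widetilde{\mathcal A}\in\mathcal T_k$ at the root

1. Set $\mathcal C=0$ and $R=1$, and choose any $U_i$ with $k_i$ orthonormal columns. Throughout, $\mathcal X=\mathcal C\times_1U_1\cdots\times_dU_d$.
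2. Repeat $T=\lceil\log_2(2/\delta)\rceil$ times:
   - (a) Run Algorithm 1.
   - (b) For each mode $i$, take $t_i$ independent fiber samples. Let $Q_i$ be an orthonormal basis for the span of these samples and the columns of $U_i$.
   - (c) Take a core sample and form $(\mathcal X+\widehat{\mathcal E})\times_1Q_1^\intercal\cdots\times_dQ_d^\intercal$.
   - (d) Compute the truncated HOSVD of this small tensor, with core $\mathcal C$ and factors $W_i$. Set $U_i=Q_iW_i$.
   - (e) Replace $R$ by the smallest integer power of 2 that is at least $\kappa\Lambda$, and announce it.
3. Return $\mathcal C,U_1,\dots,U_d$.

---

### 4.1 Error Bounds

Let $\Pi_i=Q_iQ_i^\intercal$, and let $\Pi$ be the orthogonal projector that applies $\Pi_i$ in every mode. We write $\tau=\tau(\mathcal A)$. We first establish a deterministic lemma.

**Lemma 4.1.** *Suppose that for each $i$ there is a matrix $Z_i=\Pi_iZ_i$ of rank at most $k_i$ with $\|A_i-Z_i\|_F^2\le\tau_i(\mathcal A)^2+\xi_i^2$. Let $\mathcal B$ and $\mathcal X'$ lie in the range of $\Pi$, with $\|\mathcal B-\Pi\mathcal A\|_F=\xi_0$ and $\|\mathcal B-\mathcal X'\|_F\le\tau(\mathcal B)$. Then*

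$$
\|\mathcal A-\mathcal X'\|_F\le\tau+\Big(\sum_{i=1}^d\xi_i^2\Big)^{1/2}+2\sqrt d\,\xi_0 .
$$

*Proof.* The $i$-mode unfolding of $\Pi\mathcal A$ is $\Pi_iA_i$ multiplied on the right by an orthogonal projector. Hence $\tau_i(\Pi\mathcal A)\le\|\Pi_iA_i-Z_i\|_F$. With (3), we get

$$
\begin{aligned}
\|\mathcal A-\Pi\mathcal A\|_F^2+\tau(\Pi\mathcal A)^2
&\le\sum_i\Big(\|(I-\Pi_i)A_i\|_F^2+\|\Pi_iA_i-Z_i\|_F^2\Big)\\
&=\sum_i\|A_i-Z_i\|_F^2\le\tau^2+\sum_{i=1}^d\xi_i^2 .
\end{aligned}
$$

The Lipschitz property gives

$$
\|\Pi\mathcal A-\mathcal X'\|_F\le\xi_0+\tau(\mathcal B)\le\tau(\Pi\mathcal A)+2\sqrt d\,\xi_0 .
$$

We insert this in $\|\mathcal A-\mathcal X'\|_F^2=\|\mathcal A-\Pi\mathcal A\|_F^2+\|\Pi\mathcal A-\mathcal X'\|_F^2$ and use the triangle inequality in $\mathbb R^2$. □

We can now bound the effect of one sweep. Primes denote values at its end.

**Lemma 4.2.** *Conditionally on the state at the start of a sweep,*

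$$
\|e'\|_{L^2}\le\tau+\frac\varepsilon4(e+R),\qquad\|R'\|_{L^2}\le\frac\varepsilon4(e+R).
$$

*Proof.* The second bound follows from $R'\le2\kappa\Lambda$ and Theorem 3.2. For the first, we condition on the scales and treat the two kinds of samples in turn.

**Fiber samples** Let $V$ contain the $k_i$ leading right singular vectors of $A_i$. For a fiber sample on the line $\ell$, let $h$ be the Kronecker product of the common vectors, extended by zero outside block column $\ell$. Each probe, taken alone, has the distribution studied in Section 3. Thus $\mathbb E[yh^\intercal/q_\ell]=\overline E_i$, the unfolding of $\overline{\mathcal E}$.

Let $\Gamma_p$ be the square matrix with columns $g_i^{(p,s)}$. Since the readings are bounded by $M\Delta_p$, we have $\|y_p\|^2\le M^2\Delta_p^2\|\Gamma_p\|_2^2/b_i$. Given $\ell$, this upper bound is independent of $h$, and by (5) its mean is at most $5M^2\Delta_p^2$. Therefore

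$$
\mathbb E\|yh^\intercal V/q_\ell\|_F^2\le\sum_\ell\frac1{q_\ell}\Big(\sum_{p\in\ell}5M^2\Delta_p^2\Big)\|V_\ell\|_F^2=5M^2\Lambda^2k_i .
$$

Let $H$ be the average of $yh^\intercal/q_\ell$ over the $t_i$ samples, and put $Z_i=(X_i+H)VV^\intercal$. This matrix has rank at most $k_i$, and its columns lie in the range of $Q_i$. The two terms of

$$
A_i-Z_i=A_i(I-VV^\intercal)+(E_i-H)VV^\intercal
$$

are orthogonal. So Lemma 4.1 applies with $\xi_i=\|(E_i-H)V\|_F$. Separating bias and variance,

$$
\mathbb E\xi_i^2\le\beta^2+5M^2\Lambda^2k_i/t_i\le\beta^2+\gamma\Lambda^2 .
$$

**Core sample** We now condition also on the $Q_i$, and take $\mathcal B=\Pi(\mathcal X+\widehat{\mathcal E})$. By Theorem 2.1, step (d) produces a tensor $\mathcal X'$ as required in Lemma 4.1. Here $\xi_0=\|\Pi(\widehat{\mathcal E}-\mathcal E)\|_F$ and $\mathbb E\widehat{\mathcal E}=\overline{\mathcal E}$.

The blocks partition the entries, so $\sum_p\mathbb E\|\Pi\mathcal G_{p,1}\|_F^2=\operatorname{tr}\Pi\le\prod_i(k_i+t_i)$. By independence,

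$$
\mathbb E\xi_0^2\le\beta^2+\sum_p\frac{M^2\Delta_p^2}{m_p}\,\mathbb E\|\Pi\mathcal G_{p,1}\|_F^2\le\beta^2+\frac{M^2\Lambda^2}{m}\operatorname{tr}\Pi\le\beta^2+\gamma\Lambda^2 .
$$

Averaging over the scales with Theorem 3.2, we obtain for $0\le i\le d$

$$
\|\xi_i\|_{L^2}\le\sqrt{\gamma(18+c^2)}\,(e+R)\le2c\sqrt\gamma\,(e+R).
$$

Lemma 4.1 now gives $\|e'\|_{L^2}\le\tau+6c\sqrt{d\gamma}\,(e+R)$, and $6c\sqrt{d\gamma}\le\varepsilon/4$ by (7). □

**Theorem 4.3.** *For every $\mathcal A$ with $\|\mathcal A\|_F\le1$, the output of Algorithm 2 satisfies*

$$
\big(\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|_F^2\big)^{1/2}\le(1+\varepsilon)\Big(\sum_{i=1}^d\sum_{j>k_i}\sigma_j^2(A_i)\Big)^{1/2}+\delta .
$$

*In particular, it satisfies (1).*

*Proof.* Let $x_\nu$ be the $L^2$ norm of $e+R$ after $\nu$ sweeps. Then $x_0\le2$, and Lemma 4.2 gives $x_{\nu+1}\le\tau+\frac\varepsilon2x_\nu$. Thus

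$$
x_T\le\frac{\tau}{1-\varepsilon/2}+2^{1-T}\le(1+\varepsilon)\tau+\delta .
$$

The bound (1) follows from Theorem 2.1. □

### 4.2 Cost of HO-RP

The scale search is cheap only if $R$ is not much smaller than $e$. The algorithm knows neither $e$ nor $\tau$, and a sweep may overlook a processor that carries most of the residual. We must therefore show that $R$ recovers from such mistakes.

**Theorem 4.4.** *Algorithm 2 has expected volume $O_{d,\varepsilon}((P+D)\log(1/\delta))$. In expectation it uses $O_{d,\varepsilon}(\log(2P)\log(1/\delta))$ rounds of messages and $O_{d,\varepsilon}((P+D)(N/P+D)\log(1/\delta))$ arithmetic operations.*

*Proof.* Let $z=e/R$, and condition on the start of a sweep. Since $\mathcal X\in\mathcal T_k$, we have $\tau\le\sqrt d\,e$. Lemma 4.2 then gives $\|e'\|_{L^2}\le2\sqrt d\,(e+R)$.

We always have $\Lambda\ge R$. If also $\Lambda\ge e/2$, then $\Lambda\ge(e+R)/3$. By Theorem 3.2,

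$$
\|1/\Lambda\|_{L^2}\le\frac3{e+R}+\frac{\sqrt{2\gamma}}R .
$$

Using $R'\ge\kappa\Lambda$, Cauchy–Schwarz and (7), we obtain

$$
\mathbb Ez'\le\frac{2\sqrt d}\kappa\Big(3+\sqrt{2\gamma}\,(1+z)\Big)=\frac{6\sqrt d}\kappa+\frac{1+z}2 .
$$

Initially $z\le1$. By induction, the unconditional mean of $z$ is at most $1+12\sqrt d/\kappa$ at the start of every sweep. Hence, in every sweep,

$$
\mathbb E[\Lambda/R]\le c\,(1+\mathbb Ez)=O_{d,\varepsilon}(1). \tag{9}
$$

A sweep makes at most $2rP\Lambda/R+\sum_it_in_i+m+P$ probes. By (7) and (9), this is $O_{d,\varepsilon}(P+D)$ in expectation, and each probe costs $O_{d,\varepsilon}(1)$ bits.

It remains to count the messages of the root. It sends one bit after each stage of a search. It tells each processor, in unary, the value of $m_p$ and how often each of its $d$ lines was drawn. These counts identify the shared random numbers to be used. The total so far is $O_d(P)$ bits plus $O(1)$ bits per probe. In step (e) it sends the integer $\log_2(R'/R)$ in signed unary. Since $\kappa\le R'/R\le2\kappa\Lambda/R$, this costs $O_{d,\varepsilon}(P\Lambda/R)$ bits. Summing over the $T$ sweeps proves the bound on the volume.

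The searches run in parallel and end after at most $1+\log_2(\sqrt P\Lambda/R)$ stages. The rest of a sweep takes a constant number of rounds. Jensen's inequality and (9) give the bound on the rounds.

Finally, a probe costs a processor $O_d(N/P)$ operations. The root works only with Tucker factors and rank-one terms, so it spends $O_{d,\varepsilon}(D)$ operations per probe. The factorizations cost $O_{d,\varepsilon}(D^2)$ per sweep. □

## 5 Lower Bounds

We call an algorithm *$\delta$-accurate* if $\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le\delta^2$ for every $\mathcal A\in\mathcal T_k$ of norm at most 1. Any guarantee of the form (1), with any finite factor, implies this. The output need not have low rank. We use a standard counting argument.

**Lemma 5.1.** *Let $\delta\le2^{-10}$. In the unit ball of a Euclidean space of dimension $D_0\geq1$, let $\mathcal N$ be a maximal set with pairwise distances greater than $4\delta$. Suppose that a uniformly random element of $\mathcal N$ can be identified with probability at least $3/4$ from a bit string and the shared random numbers. Then the string has expected length at least $\frac14D_0\log_2(1/\delta)$.*

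*Proof.* Comparing volumes gives $|\mathcal N|\ge(4\delta)^{-D_0}$. Thus $\lambda=\log_2|\mathcal N|-3\ge\frac12D_0\log_2(1/\delta)$. There are fewer than $|\mathcal N|/4$ strings of length at most $\lambda$. For fixed random numbers, the probability of a correct identification from such a string is therefore at most $1/4$. So the string is longer than $\lambda$ with probability at least $1/2$. □

### 5.1 Lower Bound for General Algorithms

**Theorem 5.2.** *Let $\delta\le2^{-10}$, and distribute the entries in any way that gives each processor at least one. On some input, every $\delta$-accurate algorithm has expected volume at least*

$$
\max\Big\{\frac P4,\ \frac{D}{4(d+1)}\log_2\frac1\delta\Big\}.
$$

*Proof.* The tensors supported on the leading $k_1\times\cdots\times k_d$ corner form a linear subspace of $\mathcal T_k$ of dimension $\prod_ik_i$. The tensors supported on $k_i$ fixed $i$-mode fibers through this corner form one of dimension $n_ik_i$. One of these $d+1$ subspaces has dimension at least $D/(d+1)$.

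Choose the input uniformly from a set $\mathcal N$ in that subspace. With probability at least $3/4$ the output is within $2\delta$ of the input and so identifies it. Lemma 5.1, applied to the transcript of the root, gives the second bound.

Whether a processor stops without exchanging any bit depends only on the shared random numbers. Consider the two inputs whose only nonzero entry is $+1$ or $-1$, at a fixed position owned by that processor. If it stops at once, they give the same output, and their squared errors sum to at least 2. So this happens with probability at most $\delta^2\le1/2$. Each bit involves at most two processors, which gives the first bound. □

For fixed $d$ and $\varepsilon$, with $P\le D$ and $\delta\le2^{-10}$, the optimal volume is thus $\Theta(D\log(1/\delta))$.

### 5.2 Lower Bound without Randomness or Feedback

An algorithm has *no feedback* if the processors send messages to the root and receive none.

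**Theorem 5.3.** *Let $n_i=n$, $k_i=k$ and $P_i=P^{1/d}$ for all $i$. Suppose that $2\le k\le b=n/P^{1/d}$ and $\delta\sqrt P\le2^{-10}$, and put $h=\lfloor k/2\rfloor$. If a $\delta$-accurate algorithm is deterministic or has no feedback, then on some input its expected volume is at least*

$$
\frac P8\max\{bh,h^d\}\log_2\frac1{\delta\sqrt P}=\Omega_d\Big(P^{1-1/d}D\log\frac1{\delta\sqrt P}\Big).
$$

*Proof.* As in the previous proof, there is a linear space of $b\times\cdots\times b$ tensors, of dimension $D_0=\max\{bh,h^d\}$, in which all unfoldings have rank at most $h$. Take $\mathcal N$ in this space as in Lemma 5.1, with $\delta'=\delta\sqrt P$ in place of $\delta$.

For $\mathcal B\in\mathcal N$, let $\mathcal A(\mathcal B)$ have every block equal to $\mathcal B/\sqrt P$. Its norm is at most 1 and its unfoldings have rank at most $h$. We claim that the transcript of each processor $p$ identifies $\mathcal B$ with probability at least $3/4$.

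**Case 1 (deterministic)** Suppose that $p$ has the same transcript on $\mathcal A(\mathcal B)$ and $\mathcal A(\mathcal B')$. Replace block $p$ of $\mathcal A(\mathcal B)$ by $\mathcal B'/\sqrt P$. By induction along the execution, no message changes, so the output does not change.

The modified tensor has norm at most 1. Its unfoldings have rank at most $2h\le k$, because $\mathcal B'-\mathcal B$ lies in our linear space. The common output is therefore within $\delta$ of both inputs. Hence $\|\mathcal B-\mathcal B'\|_F\le2\delta'$, and so $\mathcal B=\mathcal B'$.

**Case 2 (no feedback)** Processor $p$ sends the same message as it would if all other blocks were zero. From this message and the shared random numbers, one can compute the output for that input. Its block $p$, multiplied by $\sqrt P$, is within $2\delta'$ of $\mathcal B$ with probability at least $3/4$.

For uniform $\mathcal B$, Lemma 5.1 shows that each of the $P$ transcripts has expected length at least $\frac14D_0\log_2(1/\delta')$. Each bit appears in at most two of them. □

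In this setting, if $P\le D$ and $\delta\le\min\{2^{-20},1/P\}$, the bound exceeds the volume of HO-RP by a factor $\Omega_{d,\varepsilon}(P^{1-1/d})$. No deterministic pivoting rule or reduction tree can close this gap.

## 6 Variants

### 6.1 General Distributions and Formats

We now partition the $N$ entries among the processors in any fixed way known to all parties. Let $\mathcal M\subset\mathbb R^N$ be a closed set containing $0$ and at least one other point. With $g$ Gaussian in $\mathbb R^N$, define

$$
|v|_{\mathcal M}=\sup_{x\ne x'\in\mathcal M}\frac{\langle v,x-x'\rangle}{\|x-x'\|_F},\qquad D(\mathcal M)=\mathbb E|g|_{\mathcal M}^2 .
$$

**Theorem 6.1.** *For every such partition and every $\|\mathcal A\|_F\le1$, the root can obtain $\widetilde{\mathcal A}\in\mathcal M$ with*

$$
\big(\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|_F^2\big)^{1/2}\le(1+\varepsilon)\operatorname{dist}(\mathcal A,\mathcal M)+\delta
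$$

*using expected volume $O_\varepsilon((P+D(\mathcal M))\log(1/\delta))$. The root computes $O(\log(1/\delta))$ nearest points in $\mathcal M$.*

*Proof.* Regard the data of each processor as a vector, so that Section 3 applies with $d=1$. Take $\kappa$ and $\gamma$ from (7) with $d=1$, and set $m=\lceil M^2D(\mathcal M)/\gamma\rceil$. Start from $\mathcal X=0$. In each sweep, replace steps (b)–(d) by the following: form (8), and let $\mathcal X'$ be a nearest point to $\mathcal X+\widehat{\mathcal E}$ in $\mathcal M$.

Condition on the scales, and let $\zeta=|\widehat{\mathcal E}-\overline{\mathcal E}|_{\mathcal M}$. We use two standard facts about the $L^2$ norm of a seminorm of a sum [11, Lemma 6.3 and Theorem 4.4]. For independent terms, centering can be replaced by independent random signs at the cost of a factor 2. In a sum with random signs, increasing the absolute values of the coefficients does not decrease that norm.

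We apply the first fact to (8). We apply the second conditionally on the probes, replacing $\omega_{p,s}$ by $M\Delta_p$. The resulting sum is a centered normal vector whose covariance on block $p$ is $(M^2\Delta_p^2/m_p)I\preceq(M^2\Lambda^2/m)I$. By Jensen's inequality,

$$
\mathbb E\zeta^2\le4M^2\Lambda^2D(\mathcal M)/m\le4\gamma\Lambda^2 .
$$

Let $\mathcal X_*$ be a nearest point to $\mathcal A$ in $\mathcal M$. Let $a$ and $a_*$ be the distances from $\mathcal X+\overline{\mathcal E}$ to $\mathcal X'$ and to $\mathcal X_*$. The choice of $\mathcal X'$ gives

$$
a^2\le a_*^2+2\langle\widehat{\mathcal E}-\overline{\mathcal E},\mathcal X'-\mathcal X_*\rangle\le a_*^2+2\zeta(a+a_*).
$$

Hence $a\le a_*+2\zeta$, and $e'\le\operatorname{dist}(\mathcal A,\mathcal M)+2\beta+2\zeta$. By Theorem 3.2,

$$
\|2\beta+2\zeta\|_{L^2}\le(9+4c)\sqrt\gamma\,(e+R)\le\frac\varepsilon4(e+R).
$$

Thus Lemma 4.2 holds with $\tau$ replaced by $\operatorname{dist}(\mathcal A,\mathcal M)$, which is at most $e$. The error and volume bounds follow exactly as in Theorems 4.3 and 4.4. □

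**Corollary 6.2.** *Theorem 6.1 applies with $D(\mathcal M)=O_d(D)$ when $\mathcal M=\mathcal T_k$. It applies with $D(\mathcal M)=O(dnk^2\log d)$ when $\mathcal M$ is the set of tensor trains of order $d$, mode size $n$ and ranks at most $k$.*

*Proof.* We follow the covering argument of [15]. A normalized difference of two elements has the same format with doubled ranks. After orthogonalization it is a contraction of at most $d+1$ factors, one of Frobenius norm at most 1 and the others of spectral norm at most 1. On these balls the contraction is 1-Lipschitz in each factor.

If the factors have $D'$ entries in all, the normalized differences can thus be covered by $(3(d+1)/\rho)^{D'}$ balls of any radius $\rho\le1$. Dudley's entropy bound [11] gives $\mathbb E|g|_{\mathcal M}=O(\sqrt{D'\log(d+1)})$. The variance of the 1-Lipschitz function $|g|_{\mathcal M}$ is at most 1. Finally $D'\le2^dD$ in the first case and $D'\le4dnk^2$ in the second. □

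For matrices a nearest point is a truncated SVD, so this variant is polynomial for every distribution of the entries. For $d\ge3$ we claim only the communication bound.

### 6.2 Leaving the Factors in Place

HO-RP sends all its traffic through the root. If the factors need not be collected or orthogonalized, a simpler method bounds the traffic of every processor. It combines block leverage scores, as used in [9], with the core sketch of [17]. In this subsection a word holds one real number, and $k=\max_ik_i$.

**Theorem 6.3.** *For a block-distributed tensor, there is a randomized algorithm in which each processor sends $O_d(\log P)$ messages of $O_d((k\log2k)^d+k\log P)$ words. It computes a core $\mathcal C$ and matrices $C_i\in\mathbb R^{n_i\times t}$, with $t=O_d(k\log2k)$, such that with probability at least $0.9$*

$$
\|\mathcal A-\mathcal C\times_1C_1\cdots\times_dC_d\|_F\le27\sqrt d\,\tau(\mathcal A).
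$$

*Every processor holds $\mathcal C$, and each entry of $C_i$ is held by one processor.*

*Proof.* We may assume $\mathcal A\ne0$. We use the following fact (see [19]). Let $C$ have rank $\rho\le t$, let $Q$ be an orthonormal basis for its range, and let $\Psi$ be Gaussian with $2t+1$ rows. Then $J=C(\Psi C)^\dagger\Psi$ satisfies, for every fixed $Z$,

$$
\mathbb E\|JZ\|_F^2\le\|Z\|_F^2,\qquad\mathbb E\|(I-J)Z\|_F^2\le2\|(I-QQ^\intercal)Z\|_F^2 . \tag{10}
$$

Indeed, $J=QQ^\intercal+Q(\Psi Q)^\dagger\Psi(I-QQ^\intercal)$. The matrices $\Psi Q$ and $\Psi(I-QQ^\intercal)$ are independent, and $\mathbb E\|(\Psi Q)^\dagger\|_F^2=\rho/(2t-\rho)\le1$.

**Step 1 (weights)** Fix a mode $i$. Let $\Phi$ be Gaussian with $s=2k+1$ rows, and let $V$ be an orthonormal basis for the row space of $Y=\Phi A_i$. Put $F=A_i(I-VV^\intercal)$. Applying (10) with $\Psi=\Phi$ and with $C$ the $k_i$ leading left singular vectors gives $\mathbb E\|F\|_F^2\le2\tau_i(\mathcal A)^2$.

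Let $\Gamma$ be Gaussian with $s'=O_d(s+\log P)$ columns, and let $Y_\ell$ be block column $\ell$ of $Y$. Local products and two all-reduce operations on $ss'$ words give each line the matrices $Y_\ell\Gamma_\ell$ and $Y\Gamma$. The line computes

$$
w_\ell=\|(Y\Gamma)^\dagger Y_\ell\Gamma_\ell\|_F^2=\|(V^\intercal\Gamma)^\dagger V_\ell^\intercal\Gamma_\ell\|_F^2 .
$$

By (5) and a union bound, the following holds except with probability $1/(40d)$: the map $\Gamma^\intercal/\sqrt{s'}$ distorts lengths by at most a factor 2 on the range of $V$, and so does each $\Gamma_\ell^\intercal/\sqrt{s'}$ on the range of $V_\ell$. Then $w_\ell$ is within a factor 16 of $\|V_\ell\|_F^2$, and

$$
q_\ell=\frac{w_\ell}{\sum_{\ell'}w_{\ell'}}\ge\frac{\|V_\ell\|_F^2}{256s}.
$$

**Step 2 (factors)** Using a prefix sum and shared random numbers, draw $t$ lines independently according to $q$. Let column $j$ of $\Omega$ be Gaussian on the $j$th line $\ell$ drawn and zero elsewhere, scaled by $(tq_\ell)^{-1/2}$. The entries of $C_i=A_i\Omega$ are computed without communication.

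Put $v=768s$. Each column $x$ of $\sqrt t\,V^\intercal\Omega$ satisfies $\mathbb Exx^\intercal=I$ and

$$
\mathbb E\|x\|^2xx^\intercal\preceq\sum_{\ell:\,q_\ell>0}\frac{3\|V_\ell\|_F^2}{q_\ell}V_\ell^\intercal V_\ell\preceq vI .
$$

Apply the matrix Bernstein inequality [18, Theorem 1.4] to the centered matrices $I-xx^\intercal\preceq I$. It gives $V^\intercal\Omega\Omega^\intercal V\succeq I/2$ except with probability $s\exp(-t/(9v))$. We choose $t=\lceil9v\ln(40ds)\rceil$. On this event,

$$
A_i-C_i(V^\intercal\Omega)^\dagger V^\intercal=F-F\Omega\Omega^\intercal V(V^\intercal\Omega\Omega^\intercal V)^{-1}V^\intercal
$$

has norm at most $\|F\|_F+2\|F\Omega\Omega^\intercal V\|_F$.

The matrix $F\Omega\Omega^\intercal V$ is an average of $t$ independent terms with mean $FV=0$. Writing $F_\ell$ for block column $\ell$ of $F$, we get

$$
\mathbb E_\Omega\|F\Omega\Omega^\intercal V\|_F^2\le\frac1t\sum_{\ell:\,q_\ell>0}\frac{3\|F_\ell\|_F^2\|V_\ell\|_F^2}{q_\ell}\le\|F\|_F^2 .
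$$

Let $\chi$ be the indicator that the events of Steps 1 and 2 hold in all modes. Then $\mathbb E\chi\ge0.95$ and $\mathbb E[\chi\|(I-C_iC_i^\dagger)A_i\|_F^2]\le18\tau_i(\mathcal A)^2$.

**Step 3 (core)** Take independent Gaussian matrices $\Psi_i$ with $2t+1$ rows. Compute $\Psi_iC_i$ and $\mathcal A\times_1\Psi_1\cdots\times_d\Psi_d$ by all-reduce operations on $O_d(t^d)$ words. Multiply the latter by $(\Psi_iC_i)^\dagger$ in each mode to get $\mathcal C$. With $J_i=C_i(\Psi_iC_i)^\dagger\Psi_i$, the error tensor is

$$
\sum_{i=1}^d\mathcal A\times_1J_1\cdots\times_{i-1}J_{i-1}\times_i(I-J_i).
$$

By (10) and independence, $\chi$ times its Frobenius norm has $L^2$ norm at most $6\sum_i\tau_i(\mathcal A)\le6\sqrt d\,\tau(\mathcal A)$. By Markov's inequality, it exceeds $27\sqrt d\,\tau(\mathcal A)$ with probability at most $0.05$. The algorithm uses $O_d(1)$ collective operations, each with $O(\log P)$ messages per processor. □

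## 7 Conclusion

HO-RP compresses a block-distributed tensor of fixed order to within $1+\varepsilon$ of the HOSVD bound, plus $\delta$, with $O((P+D)\log(1/\delta))$ bits in expectation. For $P\le D$ and small $\delta$ this determines the communication complexity of Tucker compression up to a constant. In the setting of Theorem 5.3, the additional factor $P^{1-1/d}$ paid by the usual parallel methods can be avoided only by using both randomness and feedback.

These results are theoretical. The constants in (6) and (7) are large and grow quickly with $d$ and $1/\varepsilon$, and we have not analyzed local rounding errors or run experiments. For $P>D$, the term $P\log(1/\delta)$ in the upper bound is matched only by $P$ in the lower bound. We also do not know whether the volume in Corollary 6.2 can be attained in polynomial time for $d\ge3$.
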